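# A sharp threshold between retrieving expectation values and inverting quantum noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering one expectation value from a noisy quantum state can be cheaper than cancelling the noise. We determine when this saving must stay bounded as the system grows. Consider a known channel with an $n$-qubit input and an output of any finite dimension. Suppose that Pauli expectation values have unbiased estimators whose worst-case variances average to at most $2-\eta$ times the noiseless value. We prove that probabilistic error cancellation then inverts the whole channel at cost $O(\eta^{-2})$, independently of $n$. The factor two is sharp. For large $n$, there is a channel from $n$ to $2n$ qubits under which every observable of norm one can be estimated with variance at most two. Yet inverting this channel, or just estimating the swap with a noiseless register, costs $2^{\Omega(n)}$. For the retrieving cost of Pauli observables, the corresponding threshold is exactly $\sqrt2$. Our proofs turn estimators into a physical decoder. As a consequence, a channel that keeps a fraction $b$ of the trace norm of every Hermitian operator can be corrected with diamond-distance error at most $1-b^2$. This is the best dimension-independent bound for every $b\ge(\sqrt5-1)/2$.

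## 1 Introduction

### 1.1 Background

Many quantum algorithms end by estimating an expectation value $\mathrm{Tr}[\rho O]$. On a noisy device, only copies of $\mathcal N(\rho)$ are available, where $\mathcal N$ is a quantum channel. Probabilistic error cancellation (PEC) removes the resulting bias by simulating an inverse of $\mathcal N$ with a signed mixture of channels [2, 3]. Its cost is the diamond norm of that inverse [4].

Zhao, Zhao, Xia and Wang [1] observed that a full inverse is unnecessary when $O$ is known. They characterized the recoverable observables and introduced a *retrieving cost* for each of them. They also showed that this cost can be lower than that of PEC, and asked how their approach combines with quantum error correction.

Retrieval appears to demand much less than inversion. Every observable may use its own protocol, the protocols may be incompatible, and none has to preserve correlations with another system. Existing tools do not tell us how much these freedoms are worth. Lower bounds for error mitigation [5–7] show that some noise makes estimation expensive, but they do not produce an inverse when estimation is cheap. Exact preservation of distinguishability implies exact correctability [8, 9], whereas the standard dimension-independent criterion for approximate correction already involves a reference system [10]. Approximately preserving all pairs of pure states is known to be insufficient [11, 12]. This leaves two questions:

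1. *If expectation values can be retrieved cheaply one at a time, can the noise itself be undone?*
2. *At what cost does retrieval become fundamentally easier than inversion?*

### 1.2 Contributions

We answer both questions for known channels with an $n$-qubit input and an arbitrary finite-dimensional output.

Our main result, Theorem 3, concerns the *sampling overhead* of an observable, which is the smallest worst-case variance of an unbiased estimator. If the average overhead of the Pauli observables is at most $2-\eta$, then PEC costs at most $260/\eta^2$. At overhead two, the cost of PEC can be exponential in $n$, even if that overhead holds for every observable of norm one. The obstruction is a real loss of information: no protocol can estimate the swap between the noisy register and a noiseless one from fewer than $2^{\Omega(n)}$ copies. Theorem 7 shows that the threshold for the retrieving cost of Ref. [1], taken over Pauli observables, is exactly $\sqrt2$.

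We also connect retrieval to error correction. Pauli retrievers of cost $g$ yield a physical decoder with error at most $1-g^{-2}$ on all inputs, including entangled ones (Theorem 2). For $g\le(1+\sqrt5)/2$ this is optimal, even when all binary observables have cost at most $g$ (Theorem 6).

The upper bounds hold for every output dimension. The matching examples have a larger output than input, as happens when noise acts on encoded qubits. We do not claim sharpness among channels with equal input and output dimension.

The closest earlier results that we know are classical. Dor [13] proved the analogue of Theorem 2, with the same constants, for embeddings into $L_1$. Bourgain [14] showed that such embeddings need not have a bounded left inverse at larger distortion. The quantum problem adds a reference system, and our swap example has no classical counterpart, because a classical reference does not change how much a stochastic matrix can shrink the $\ell_1$ norm. The example also shows that a reference can exponentially reduce the trace-distance expansion coefficient; see Ref. [15] for such coefficients.

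Several ingredients are borrowed. Lemma 1 adapts the averaging isometry of self-testing and of approximate representations [16, 17], in the spirit of the quantum Goldreich–Levin theorem [18]. The geometric series in Theorem 2 is standard in PEC [19]. One branch of our main example is a random channel that preserves small subspaces, as in quantum identification [11, 12].

### 1.3 Preliminaries

The system $A$ consists of $n$ qubits, $d=2^n$, and $\mathcal N_{A\to B}$ is a channel. We abbreviate completely positive, Hermitian-preserving and trace-preserving as CP, HP and TP. The operator, trace, Hilbert–Schmidt and diamond norms are $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\diamond$. We write $\psi=|\psi\rangle\langle\psi|$ and omit identities on other systems. The symbol $\mathbb E_P$ is the uniform average over $P\in\{I,X,Y,Z\}^{\otimes n}$.

The cost of a real combination of channels $\mathcal D=\sum_jc_j\mathcal D_j$ from $B$ to $A$ is $\sum_j|c_j|$. For an HPTP map, the least cost equals $\|\mathcal D\|_\diamond$ [4, Theorem 3]. The retrieving cost $\gamma_O(\mathcal N)$ of Ref. [1] is the least cost subject to $\mathcal N^\dagger\circ\mathcal D^\dagger(O)=O$. The PEC cost $\gamma_{\rm PEC}(\mathcal N)$ is the least cost subject to $\mathcal D\circ\mathcal N=\mathrm{id}$. The correction error is
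$$e(\mathcal N)=\min_{\mathcal R\text{ a channel}}\tfrac12\|\mathcal R\circ\mathcal N-\mathrm{id}\|_\diamond .$$

An *estimator* of $O$ is a Hermitian operator $Q$ on $B$ with $\mathcal N^\dagger(Q)=O$. If $O$ is *binary*, meaning $O^2=I$, then
$$\gamma_O(\mathcal N)=\min\{\|Q\|:\ Q\text{ is an estimator of }O\}.\tag{1}$$
Indeed, a retriever gives the estimator $\mathcal D^\dagger(O)$, whose norm is at most the cost. Conversely, for $O\ne\pm I$, measure $\{(I\pm Q/\|Q\|)/2\}$, prepare an eigenvector of $O$ with the observed sign, and weight this channel by $\|Q\|$. For $O=\pm I$, both sides equal one.

The *sampling overhead* of an observable with $\|O\|\le1$ is
$$v_O(\mathcal N)=\min_{Q\text{ an estimator of }O}\ \max_\rho\ \Big(\mathrm{Tr}[\mathcal N(\rho)Q^2]-\mathrm{Tr}[\rho O]^2\Big).$$
Without noise, it equals one for every nontrivial Pauli observable. With $S$ copies, the best worst-case variance of an unbiased protocol is $v_O/S$, even allowing joint measurements (Lemma S1). All these costs are infinite when their constraints cannot be met. Finally, we set
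$$\bar v(\mathcal N)=\mathbb E_P\,v_P(\mathcal N),\qquad \bar\gamma(\mathcal N)=\big(\mathbb E_P\,\gamma_P(\mathcal N)^2\big)^{1/2}.$$

## 2 Main Results

### 2.1 A Decoder Built from Retrievers

Estimators of different Pauli observables need not commute, but they can be applied in superposition.

**Lemma 1.** *For any Hermitian operators $\{Q_P\}$ on $B$, there is a CP map $\mathcal R_{B\to A}$ with $\mathcal R^\dagger(I)=\mathbb E_PQ_P^2$ such that*
$$\mathcal R\circ\mathcal N-K(\cdot)K^\dagger\ \text{ is CP},\qquad\text{where }K=\mathbb E_P\,P\,\mathcal N^\dagger(Q_P).$$

**Proof.** Let $A_1,A_2$ be copies of $A$, and let $|\Phi\rangle=d^{-1/2}\sum_j|j,j\rangle$. The vectors $|\Phi_P\rangle=P_{A_1}|\Phi\rangle_{A_1A_2}$ are orthonormal. Define
$$V=\frac1d\sum_PQ_P\otimes|\Phi_P\rangle,\qquad \mathcal R(\cdot)=\mathrm{Tr}_{BA_2}[V(\cdot)V^\dagger].$$
Then $\mathcal R^\dagger(I)=V^\dagger V=\mathbb E_PQ_P^2$.

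Let $U_{A\to BE}$ be a Stinespring isometry of $\mathcal N$. The operator $VU$ dilates $\mathcal R\circ\mathcal N$ with environment $BEA_2$. This environment contains the unit vector $|\chi\rangle=U|\Phi\rangle_{AA_2}$. Since $\langle\Phi|_{AA_2}|\Phi\rangle_{A_1A_2}=I_{A\to A_1}/d$, we have
$$\langle\chi|VU=\frac1{d^2}\sum_PP\,U^\dagger Q_PU=K.$$
Extending $|\chi\rangle$ to an orthonormal basis gives a Kraus representation of $\mathcal R\circ\mathcal N$ that contains $K$. ∎

**Theorem 2** (Retrieval implies correction). *If $\bar\gamma(\mathcal N)\le g<\infty$, there are channels $\mathcal R$ and $\mathcal E$ such that*
$$\mathcal R\circ\mathcal N=g^{-2}\,\mathrm{id}+(1-g^{-2})\,\mathcal E.\tag{2}$$
*In particular, $e(\mathcal N)\le1-g^{-2}$. If $g<\sqrt2$, then also $\gamma_{\rm PEC}(\mathcal N)\le g^2/(2-g^2)$.*

**Proof.** Apply Lemma 1 to estimators attaining Eq. (1). Then $K=I$, and the resulting CP map becomes trace non-increasing after division by $g^2$. Add a CP map to complete it to a channel $\mathcal R$. The map $\mathcal R\circ\mathcal N-g^{-2}\mathrm{id}$ is CP and scales the trace by $1-g^{-2}$. This proves Eq. (2) and the error bound.

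For $g^2<2$, the series $g^2\sum_{k\ge0}(1-g^2)^k\mathcal E^k\circ\mathcal R$ is a left inverse of $\mathcal N$. The absolute values of its coefficients sum to $g^2/(2-g^2)$. ∎

The hypothesis concerns only observables on $A$. The conclusion is an identity between maps, so it also applies to inputs entangled with other systems.

### 2.2 A Sharp Threshold for the Sampling Overhead

The retrieving cost controls the range of an estimator. The number of copies needed for a given mean squared error depends on its variance, which can be much smaller than the squared range. Our main theorem assumes only a variance bound.

**Theorem 3** (Threshold at twice the noiseless sampling cost). *There is an absolute constant $c>0$ for which the following hold.*

*(a) If $\bar v(\mathcal N)\le2-\eta$ with $\eta>0$, then $\gamma_{\rm PEC}(\mathcal N)\le260/\eta^2$.*

*(b) For every sufficiently large $n$, there is a channel $\mathcal N$ from $n$ to $2n$ qubits with the following properties.*

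- *Every observable with $\|O\|\le1$ has an estimator with $\|Q\|\le2$ and $\mathcal N^\dagger(Q^2)\le2I$. In particular, $v_O(\mathcal N)\le2$.*
- *The PEC cost satisfies $\gamma_{\rm PEC}(\mathcal N)\ge c\,2^{n/4}$.*
- *Let $R$ be a second $n$-qubit register. Any protocol that, for all $\rho_{AR}$, estimates $\mathrm{Tr}[\rho_{AR}\,\mathrm{SWAP}]$ within $1/2$ with probability at least $2/3$ needs at least $c\,2^{n/2}$ copies of $(\mathcal N\otimes\mathrm{id})(\rho_{AR})$. The protocol may be biased and may measure all copies jointly.*

*(c) For every $n$ and $0<\delta\le1$, there is a channel with output dimension at most $d/(c\delta^2)$ for which the two upper bounds in (b) hold with $2+\delta$ in place of $2$. Its two lower bounds are $c\delta\,2^{n/2}$ and $c\delta^22^n$, respectively.*

We prove (a) here, and (b) and (c) in Section 2.3. The difficulty in (a) is that an estimator of small variance can have enormous eigenvalues, so the map in Lemma 1 may be expensive to implement. We remove those eigenvalues and offset most of the resulting bias against the drop in the second moment. The remaining map is inverted by a form of diagonal dominance.

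**Lemma 4.** *Let $\mathcal M$ be a CP map on $A$, and let $\lambda>0$. Suppose that*
$$2\langle\psi|\mathcal M(\psi)|\psi\rangle-\mathrm{Tr}[\mathcal M(\psi)]\ge\lambda$$
*for every reference $R$ and every pure state $\psi_{AR}$. Then $\mathcal M$ is invertible and $\|\mathcal M^{-1}\|_\diamond\le1/\lambda$.*

**Proof.** Let $X=\sum_ix_i\psi_i$ be a spectral decomposition of a Hermitian operator on $AR$, with all $x_i\ne0$. Put $\Sigma=\sum_i\mathrm{sgn}(x_i)\psi_i$. Since $\mathrm{sgn}(x_i)\Sigma\ge2\psi_i-I$,
$$\|\mathcal M(X)\|_1\ge\mathrm{Tr}[\Sigma\,\mathcal M(X)]\ge\sum_i|x_i|\,\mathrm{Tr}[(2\psi_i-I)\mathcal M(\psi_i)]\ge\lambda\|X\|_1 .$$
Thus $\mathcal M$ has an HP inverse. The diamond norm of an HP map is attained on a state, which gives the bound. ∎

**Proof of Theorem 3(a).** Choose estimators $Q_P$ attaining $v_P$. Every state $\rho$ satisfies
$$\mathrm{Tr}[\rho\,\mathcal N^\dagger(Q_P^2)]\le v_P+\mathrm{Tr}[\rho P]^2,\qquad \mathbb E_P\mathrm{Tr}[\rho P]^2=\frac{\mathrm{Tr}[\rho^2]}d\le\frac1d.\tag{3}$$
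We first construct an HP left inverse $\mathcal D$ of $\mathcal N$ with $\|\mathcal D\|_\diamond\le128/\eta^2$. There are two cases.

*Case 1: $d\ge2/\eta$.* Apply Eq. (3) to $\rho$ and to $P\rho P$, which have the same expectation value of $P$. With $\mu=2-\eta/2$, this gives
$$\mathbb E_P\,\mathcal N^\dagger(Q_P^2)\le\mu I,\qquad \mathbb E_P\,P\,\mathcal N^\dagger(Q_P^2)P\le\mu I.\tag{4}$$
Let $\ell=\sqrt{32/\eta}$, and let $\Pi_P$ project onto the eigenspaces of $Q_P$ with eigenvalues of modulus above $\ell$. Apply Lemma 1 to the operators $Q_P(I-\Pi_P)$, and put $\mathcal M=\mathcal R\circ\mathcal N$. Then $\|\mathcal R\|_\diamond=\|\mathcal R^\dagger(I)\|\le\ell^2$.

Fix a pure state $\psi_{AR}$, and let
$$t=\mathbb E_P\big\|Q_P\Pi_PU|\psi\rangle\big\|^2$$
be the removed part of the second moment. The first inequality in Eq. (4) gives $\mathrm{Tr}[\mathcal M(\psi)]\le\mu-t$. The second, together with $\Pi_P\le Q_P^2/\ell^2$ and the Cauchy–Schwarz inequality, gives
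$$\begin{aligned}
\big|1-\langle\psi|K|\psi\rangle\big|&=\big|\mathbb E_P\langle\psi|PU^\dagger\Pi_PQ_P\Pi_PU|\psi\rangle\big|\\
&\le\Big(\mathbb E_P\big\|\Pi_PUP|\psi\rangle\big\|^2\Big)^{1/2}\sqrt t\ \le\ \frac{\sqrt{2t}}{\ell}.
\end{aligned}$$
By Lemma 1, $\langle\psi|\mathcal M(\psi)|\psi\rangle\ge|\langle\psi|K|\psi\rangle|^2$. Since $|z|^2\ge1-2|1-z|$ for every complex $z$,
$$2\langle\psi|\mathcal M(\psi)|\psi\rangle-\mathrm{Tr}[\mathcal M(\psi)]\ \ge\ 2-\mu+t-\frac{4\sqrt{2t}}\ell\ \ge\ \frac\eta2-\frac8{\ell^2}=\frac\eta4 .$$
By Lemma 4, $\mathcal D=\mathcal M^{-1}\circ\mathcal R$ has diamond norm at most $4\ell^2/\eta=128/\eta^2$.

*Case 2: $d<2/\eta$.* Every linear map $\mathcal T$ with output $A$ satisfies
$$\|\mathcal T\|_\diamond\le\Big(\sum_P\|\mathcal T^\dagger(P)\|^2\Big)^{1/2}.\tag{5}$$
To see this, expand a contraction on $AR$ as $O=\sum_PP\otimes O_P$. Then $\sum_PO_P^\dagger O_P=\mathrm{Tr}_A[O^\dagger O]/d\le I$. The operator Cauchy–Schwarz inequality bounds $\|\sum_P\mathcal T^\dagger(P)\otimes O_P\|$ by the right side of Eq. (5).

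Put $a_P=\sqrt{v_P+1}$, so that $\mathcal N^\dagger(Q_P^2)\le a_P^2I$ and $\sum_Pa_P^2\le3d^2$. Obtain $\tilde Q_P$ from $Q_P$ by setting to zero all eigenvalues of modulus above $\ell_P=2\sqrt3\,d\,a_P$. From $\pm(Q_P-\tilde Q_P)\le Q_P^2/\ell_P$, we get
$$\|\mathcal N^\dagger(\tilde Q_P)-P\|\le\frac{a_P}{2\sqrt3\,d}.$$
Define an HP map $\mathcal R$ by $\mathcal R^\dagger(P)=\tilde Q_P$. Equation (5) gives $\|\mathcal R\circ\mathcal N-\mathrm{id}\|_\diamond\le1/2$ and $\|\mathcal R\|_\diamond\le6d^2$. Hence $\mathcal D=(\mathcal R\circ\mathcal N)^{-1}\circ\mathcal R$ has diamond norm at most $12d^2<48/\eta^2$.

In either case, the map
$$Y\mapsto\mathcal D(Y)+\big(\mathrm{Tr}[Y]-\mathrm{Tr}[\mathcal D(Y)]\big)I/d$$
is an HPTP left inverse of $\mathcal N$. Its diamond norm is at most $256/\eta^2+1$, which is at most $260/\eta^2$ because $\eta\le2$. ∎

### 2.3 Constructing Noise at the Threshold

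Our example has two branches, and the receiver learns which one occurred. The first is noiseless. The second nearly preserves every two-dimensional subspace but transmits large entangled states poorly. At the threshold, one distinguished vector $|0\rangle$ almost always takes the second branch, while its orthogonal complement is split almost evenly.

A binary observable on $A$ couples $|0\rangle$ to at most one other vector, and the second branch preserves that coupling. The swap with a reference couples $|0\rangle$ to all other basis vectors at once, and this coherence is lost.

Fix $0<\epsilon\le1/10$. Lemma S2 provides an absolute constant $C_0$, an integer $r\le C_0d/\epsilon^2$, and $r\times d$ matrices $L_\xi$ that depend linearly on $|\xi\rangle\in\mathbb C^d$. For unit vectors, they satisfy
$$\tfrac1d\mathrm{Tr}[L_\xi^\dagger L_\zeta]=\langle\xi|\zeta\rangle,\qquad\big\|L_\xi^\dagger L_\zeta-\langle\xi|\zeta\rangle I\big\|\le\epsilon.\tag{6}$$
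We write $L_j$ for the matrix assigned to $|j\rangle$, where $0\le j\le m:=d-1$. The operators $|\xi\rangle\mapsto L_\xi|i\rangle/\sqrt d$ are the Kraus operators of a channel $\mathcal Z$ with
$$\mathcal Z(|\xi\rangle\langle\zeta|)=L_\xi L_\zeta^\dagger/d.$$
Choose angles $0\le\beta\le\alpha\le\pi/2$ with $\beta\le\pi/3$ and $\alpha-\beta\le\pi/3$. Put
$$\begin{aligned}
D_1&=\cos\alpha\,|0\rangle\langle0|+\cos\beta\,(I-|0\rangle\langle0|),\\
D_2&=\sin\alpha\,|0\rangle\langle0|+\sin\beta\,(I-|0\rangle\langle0|).
\end{aligned}$$
Our channel has output dimension $d+r$ and is given by
$$\mathcal N(X)=D_1XD_1\ \oplus\ \mathcal Z(D_2XD_2).\tag{7}$$

**Proposition 5.** *The channel in Eq. (7) has the following properties.*

*(i) Every observable with $\|O\|\le1$ has an estimator satisfying*
$$\|Q\|\le\frac{\max\{\sec(\alpha-\beta),\sec^2\beta\}}{1-2\epsilon},\qquad\|\mathcal N^\dagger(Q^2)\|^{1/2}\le\frac{\max\{\sec(\alpha-\beta),\sec\beta\}}{1-2\epsilon}.$$

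*(ii) There are states $\rho_\pm$ on $AR$ with $\mathrm{Tr}[\rho_\pm\mathrm{SWAP}]=\pm1$ whose outputs $\sigma_\pm=(\mathcal N\otimes\mathrm{id})(\rho_\pm)$ satisfy, for every $S$,*
$$\tfrac12\big\|\sigma_+^{\otimes S}-\sigma_-^{\otimes S}\big\|_1\le\kappa\sqrt S,\qquad\text{where }\kappa^2=2\cos^2\alpha+\frac{8C_0}{\epsilon^2d}.$$

**Proof.** (i) Let $\Theta=d\,\mathcal Z$. We first show that every Hermitian $Y$ of rank at most two satisfies
$$\begin{gathered}
\|\mathcal Z^\dagger(\Theta(Y))-Y\|\le2\epsilon^2\|Y\|,\\
\|\Theta(Y)\|\le(1+2\epsilon)\|Y\|,\qquad\Theta(Y)^2\le(1+2\epsilon)\Theta(Y^2).
\end{gathered}\tag{8}$$
For unit vectors, the trace identity in Eq. (6) gives
$$\langle\zeta|\mathcal Z^\dagger(\Theta(\xi))|\zeta\rangle=\tfrac1d\|L_\xi^\dagger L_\zeta\|_2^2=|\langle\xi|\zeta\rangle|^2+\tfrac1d\big\|L_\xi^\dagger L_\zeta-\langle\xi|\zeta\rangle I\big\|_2^2 .$$
The last term is at most $\epsilon^2$, so the spectral decomposition of $Y$ gives the first bound. Next, define $J(|\xi\rangle\otimes|i\rangle)=L_\xi|i\rangle$ for $|\xi\rangle$ in the support of $Y$. Then $\Theta(Y)=J(Y\otimes I)J^\dagger$, and likewise for $Y^2$. The matrix $J^\dagger J-I$ has at most $2\times2$ blocks, each of norm at most $\epsilon$. Thus $J^\dagger J\le(1+2\epsilon)I$, and the other two bounds follow.

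Now let $O$ be binary. The subspace $W=\mathrm{span}\{|0\rangle,O|0\rangle\}$ is invariant under $O$, $D_1$ and $D_2$. Write $O=O_W+O_\perp$ accordingly, and let $\Pi_W$ project onto $W$. In an orthonormal basis of $W$ containing $|0\rangle$, multiply the off-diagonal entries of $O_W$ by $y=\sec(\alpha-\beta)\le2$. The resulting operator $Y$ satisfies
$$D_1YD_1+D_2YD_2=O_W.$$
Moreover, $\|Y\|\le y$. This is immediate if $\dim W=1$. Otherwise $O_W$ is traceless, and we have stretched its unit Bloch vector by at most $y$.

Consider the approximate estimator
$$Q_0=(Y+\sec^2\beta\;O_\perp)\oplus\Theta(Y).$$
By Eq. (8),
$$\|\mathcal N^\dagger(Q_0)-O\|\le4\epsilon^2,\qquad\|Q_0\|\le(1+2\epsilon)\max\{y,\sec^2\beta\}.$$
Using also $Y^2\le y^2\Pi_W$, we obtain
$$\begin{aligned}
\mathcal N^\dagger(Q_0^2)&\le y^2D_1\Pi_WD_1+\sec^2\beta\,(I-\Pi_W)+(1+2\epsilon)y^2\big(D_2\Pi_WD_2+2\epsilon^2I\big)\\
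&\le(1+2\epsilon)^2\max\{y^2,\sec^2\beta\}\,I .
\end{aligned}$$

Every Hermitian contraction is a convex combination of binary observables, and $\|\mathcal N^\dagger(Q^2)\|^{1/2}=\|QU\|$ is a seminorm on Hermitian operators. Hence every Hermitian contraction has an approximate estimator with these three bounds. Apply this fact, after rescaling, to the residual $O-\mathcal N^\dagger(Q_0)$, and repeat. The sum of the resulting operators is an exact estimator. Its norm and seminorm bounds increase by a factor $(1-4\epsilon^2)^{-1}$, which proves (i).

(ii) Let $\rho_\pm$ be the uniform mixture of the vectors $(|0,j\rangle\pm|j,0\rangle)/\sqrt2$ for $1\le j\le m$. Then $\sigma_\pm=F_\pm F_\pm^\dagger\oplus M_\pm M_\pm^\dagger$, where
$$F_\pm|j\rangle=\frac{\cos\alpha\,|0,j\rangle\pm\cos\beta\,|j,0\rangle}{\sqrt{2m}},\qquad M_\pm=\sin\alpha\,M_0\pm\sin\beta\,M_1,$$
$$M_0|j,i\rangle=\frac{L_0|i\rangle\otimes|j\rangle}{\sqrt{2md}},\qquad M_1|j,i\rangle=\frac{L_j|i\rangle\otimes|0\rangle}{\sqrt{2md}}.$$
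The operator $M_1$ has rank at most $r$, while $\|M_0\|^2\le1/(md)$. Let $\Pi$ project onto $(\ker M_1)^\perp$. Then
$$M_+(I-2\Pi)-M_-=-2\sin\alpha\,M_0\Pi .$$
Since $I-2\Pi$ is unitary, the operators $(-F_+)\oplus M_+(I-2\Pi)$ and $F_-\oplus M_-$, viewed as vectors, purify $\sigma_+$ and $\sigma_-$. Their squared distance is at most
$$\|F_++F_-\|_2^2+4\|M_0\Pi\|_2^2\le2\cos^2\alpha+\frac{4r}{md}\le\kappa^2 .$$
We may assume $\kappa\le1$. The squared overlap of the purifications is then at least $1-\kappa^2$. The trace distance between $S$ copies is therefore at most $\sqrt{1-(1-\kappa^2)^S}\le\kappa\sqrt S$. ∎

**Proof of Theorem 3(b) and (c).** The states $\rho_\pm$ are orthogonal, so Proposition 5(ii) with $S=1$ gives $\gamma_{\rm PEC}(\mathcal N)\ge1/\kappa$. A protocol for the swap distinguishes them with probability at least $2/3$, so it needs $S\ge1/(9\kappa^2)$ copies. It remains to choose the parameters. We use $(1-2\epsilon)^{-2}\le1+6\epsilon$ for $\epsilon\le1/10$.

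For (b), take
$$\epsilon=d^{-1/4},\qquad\cos^2\beta=\frac1{2(1-2\epsilon)^2},\qquad\alpha=2\beta.$$
For large $d$ these choices are admissible, and Proposition 5(i) gives $\|Q\|\le2$ and $\mathcal N^\dagger(Q^2)\le2I$. Since $0\le\cos\alpha\le6\epsilon$, we have $\kappa^2\le(72+8C_0)d^{-1/2}$. The output dimension is at most $d+C_0d^{3/2}\le d^2$.

For (c), take $\epsilon=\delta/12$, $\alpha=\pi/2$ and $\beta=\pi/4$. Both $\|Q\|$ and $\|\mathcal N^\dagger(Q^2)\|$ are at most $2(1+6\epsilon)=2+\delta$. Also $\kappa^2=O(\delta^{-2}d^{-1})$ and $d+r=O(d/\delta^2)$. ∎

With different angles, the same channels show that the decoder of Theorem 2 has the best possible guarantee.

**Theorem 6** (Optimal correction from preserved distinguishability). *Let $0<b\le1$. If*
$$\|\mathcal N(X)\|_1\ge b\|X\|_1\quad\text{for all Hermitian }X\text{ on }A,\tag{9}$$
*then $e(\mathcal N)\le1-b^2$. For $b\ge(\sqrt5-1)/2$, the supremum of $e(\mathcal N)$ over all $n$, all outputs $B$ and all channels satisfying Eq. (9) equals $1-b^2$.*

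**Proof.** Equation (9) holds if and only if every binary observable has an estimator of norm at most $1/b$. For one direction, extend the functional $\mathcal N(X)\mapsto\mathrm{Tr}[XO]$ by the Hahn–Banach theorem. For the other, choose a binary $O$ with $\mathrm{Tr}[XO]=\|X\|_1$. Theorem 2 now gives the upper bound.

For the lower bound, assume $b<1$, and take $\epsilon$ small enough that $b'=b/(1-2\epsilon)<1$. Choose
$$\cos^2\beta=\cos(\alpha-\beta)=b'.$$
These angles are admissible because $b'\ge1/2$ and $b'^2\ge1-b'$, the latter being equivalent to $\alpha\le\pi/2$. By Proposition 5(i), the channel in Eq. (7) satisfies Eq. (9).

For a channel $\mathcal C$ on $A$ with Kraus operators $C_k$, put $f_{\mathcal C}(X)=(\sum_k|\mathrm{Tr}[C_kX]|^2)^{1/2}$. This is a seminorm, and it is at most one on states. Let $\mathcal R$ be any decoder, with restrictions $\mathcal R_1,\mathcal R_2$ to the two output blocks. Let $\tau=(I-|0\rangle\langle0|)/m$. If $\mathcal R_2$ has Kraus operators $R_k$, then
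$$f_{\mathcal R_2\circ\mathcal Z}(\tau)^2=\frac1{m^2d}\sum_k\Big\|\sum_{j=1}^m\langle j|R_kL_j\Big\|^2\le\frac{1+\epsilon}{md}\sum_k\|R_k\|_2^2=\frac{(1+\epsilon)r}{md}=:s^2 .$$
For a purification $\psi$ of $\rho=w|0\rangle\langle0|+(1-w)\tau$, it follows that
$$\begin{aligned}
\langle\psi|\mathcal R\circ\mathcal N(\psi)|\psi\rangle&=f_{\mathcal R_1}(D_1\rho)^2+f_{\mathcal R_2\circ\mathcal Z}(D_2\rho)^2\\
&\le\big(w\cos\alpha+(1-w)\cos\beta\big)^2+(w\sin\alpha+s)^2 .
\end{aligned}$$
The points $(\cos\alpha,\sin\alpha)$ and $(\cos\beta,0)$ both have inner product $b'$ with the unit vector $(\cos\beta,\sin\beta)$. They lie on opposite sides of the line it spans. Some convex combination of them therefore has length $b'$. With that choice of $w$, the fidelity is at most $(b'+s)^2$.

Thus $e(\mathcal N)\ge1-(b'+s)^2$. Let $d\to\infty$, so that $s\to0$, and then let $\epsilon\to0$. ∎

### 2.4 A Sharp Threshold for the Retrieving Cost

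We return to the cost measure of Ref. [1] and to Pauli observables, the terms measured in its energy estimation application.

**Theorem 7** (Threshold at $\sqrt2$). *Let $g\ge1$. Consider all channels, with any number of input qubits and any finite output dimension, such that $\gamma_P(\mathcal N)\le g$ for every Pauli observable. Their PEC costs are uniformly bounded if and only if $g<\sqrt2$.*

The "if" part is contained in Theorem 2. For the converse, we use a dephasing channel whose environment records the input in anticommuting operators. The coherence between any two basis states is then retrievable at cost $\sqrt2$, but an alternating combination of many coherences almost vanishes. The choice of overlaps is inspired by the failure of norm-controlled inversion in convolution algebras [20].

**Proof.** Let $t\ge2$ be a power of two, and put $q=t^2$ and $k=t^3$. Group $n=k\log_2q$ qubits into $k$ sites of dimension $q$, with computational basis labels $x\in\{1,\dots,q\}^k$. We construct a channel with all $\gamma_P\le\sqrt2$ and with $\gamma_{\rm PEC}\ge t/3$.

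Take $kq$ mutually anticommuting Hermitian unitaries $\omega_{i,s}$ on a register $C$ of dimension $d_C$. Define
$$\omega_x=\frac1{\sqrt k}\sum_{i=1}^k\omega_{i,x_i},\qquad\Pi_x=\frac{I+\omega_x}2,\qquad\Pi=\sum_x|x\rangle\langle x|\otimes\Pi_x .$$
We have $\omega_x\omega_y+\omega_y\omega_x=2G_{xy}I$, where $G_{xy}\ge0$ is the fraction of sites on which $x$ and $y$ agree. Consequently, $\Pi_x$ is a projector of rank $d_C/2$, and
$$\Pi_x\Pi_y\Pi_x=\tfrac12(1+G_{xy})\Pi_x.\tag{10}$$
The channel from $A$ to $AC$ is
$$\mathcal N(X)=\frac2{d_C}\,\Pi(X\otimes I)\Pi .$$

For a Pauli observable $P$, consider
$$Q_P=\sum_{x,y}\frac{2P_{xy}}{1+G_{xy}}\,|x\rangle\langle y|\otimes\Pi_x\Pi_y .$$
Taking the trace in Eq. (10) shows that $\mathcal N^\dagger(Q_P)=P$. The operator $Q_P$ has one nonzero block in each row and column, of norm $\sqrt{2/(1+G_{xy})}$. Hence $\gamma_P(\mathcal N)\le\sqrt2$.

To bound the PEC cost, write
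$$\Gamma=2\Pi-I=\frac1{\sqrt k}\sum_iR_i,\qquad R_i=\sum_s|s\rangle\langle s|_i\otimes\omega_{i,s}.$$
Let $E_i$ project site $i$ onto its uniform superposition, and put $F_i=I-E_i$ and $H=\sum_iF_i$. Split $\Gamma=\Gamma_-+\Gamma_0+\Gamma_+$ according to whether the eigenvalue of $H$ changes by $-1$, $0$ or $+1$. Each part has norm at most $\|\Gamma\|=1$.

The middle part is $\Gamma_0=k^{-1/2}\sum_i(E_iR_iE_i+F_iR_iF_i)$, and its summands for different $i$ anticommute. Since $(E_iR_iE_i)^2=E_i/q$ and $(F_iR_iF_i)^2\le F_i$,
$$\Gamma_0^2\le I/q+H/k.$$
Let $T=h(H)$, where $h(j)=(-1)^j\max\{0,1-j/t\}$. We have $|h(j)+h(j+1)|\le1/t$, and $T$ vanishes where $H\ge t$. Therefore
$$\|\Gamma_\pm T+T\Gamma_\pm\|\le\frac1t,\qquad\|\Gamma_0T+T\Gamma_0\|\le2\sqrt{\frac1q+\frac tk}=\frac{2\sqrt2}t .$$
Because $\Pi T\Pi=\frac12\Pi(\Gamma T+T\Gamma)\Pi$, it follows that $\|\Pi T\Pi\|\le3/t$. Every $D\in\{I,Z\}^{\otimes n}$ commutes with $\Pi$, so
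$$-\tfrac3t\,\mathcal N(I)\le\mathcal N(DTD)\le\tfrac3t\,\mathcal N(I).\tag{11}$$

The $d$ vectors $|D\rangle=D|+\rangle^{\otimes n}$ form an orthonormal basis, and $\langle D|DTD|D\rangle=h(0)=1$. If $\sum_jc_j\mathcal D_j\circ\mathcal N=\mathrm{id}$ with channels $\mathcal D_j$, Eq. (11) gives
$$\begin{aligned}
d&=\sum_jc_j\sum_D\langle D|\mathcal D_j\circ\mathcal N(DTD)|D\rangle\\
&\le\frac3t\sum_j|c_j|\,\mathrm{Tr}[\mathcal D_j\circ\mathcal N(I)]=\frac{3d}t\sum_j|c_j|.
\end{aligned}$$
Thus $\gamma_{\rm PEC}(\mathcal N)\ge t/3$, which is unbounded. ∎

### 2.5 Examples and Consequences for Error Mitigation

For weak noise, Theorem 2 limits what can be gained by knowing the observable. If every Pauli observable has retrieving cost at most $1+\varepsilon$, then
$$\gamma_{\rm PEC}(\mathcal N)\le1+4\varepsilon+O(\varepsilon^2),\qquad e(\mathcal N)\le2\varepsilon .$$
The constants do not depend on the number of qubits. The noise may be correlated, coherent or nonunital.

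Below the threshold, guarantees for separate registers also combine. Suppose that $k$ registers of arbitrary sizes undergo independent noise, each with $\bar v\le2-\eta$. Tensoring their inverses retrieves every joint observable at cost at most $(260/\eta^2)^k$.

At the threshold, no size-independent bound exists even for $k=2$. By data processing, the swap lower bound in Theorem 3(b) also holds for $\mathcal N\otimes\mathcal N$. This channel loses no observable exactly, so its shadow destructivity in the sense of Ref. [1] is zero.

Finally, consider erasure with probability $1/2$. The estimator $Q=2O\oplus0$ satisfies the same two upper bounds as in Theorem 3(b). Replacing the erasure flag by a fixed state and inverting the resulting channel gives $\gamma_{\rm PEC}\le3$. Thus the same guarantees on individual observables are compatible with both constant and exponential inversion cost.

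## 3 Conclusions

We have located the point at which retrieving expectation values separates from inverting noise. An average Pauli sampling overhead bounded below two guarantees inversion at a size-independent cost. At overhead two, correlations with a noiseless register can become exponentially hard to observe. For the retrieving cost of Pauli observables, the threshold for bounded inversion is $\sqrt2$. The same methods give a dimension-independent passage from preserved distinguishability to error correction, with the optimal error for $b\ge(\sqrt5-1)/2$.

Three questions remain open. First, the thresholds may be higher when the input and output dimensions are equal. Second, one may bound the retrieving cost of all binary observables instead of only the Pauli ones. Theorem 2 and Proposition 5, with $\alpha=\pi/2$ and $\sin\beta=\cos^2\beta$, place that threshold between $\sqrt2$ and $(1+\sqrt5)/2$. Third, we do not know whether the power $\eta^{-2}$ in Theorem 3(a) is optimal.

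## References

1. X. Zhao, B. Zhao, Z. Xia and X. Wang, Information recoverability of noisy quantum states, *Quantum* 7, 978 (2023).
2. K. Temme, S. Bravyi and J. M. Gambetta, Error mitigation for short-depth quantum circuits, *Phys. Rev. Lett.* 119, 180509 (2017).
3. J. Jiang, K. Wang and X. Wang, Physical implementability of linear maps and its application in error mitigation, *Quantum* 5, 600 (2021).
4. B. Regula, R. Takagi and M. Gu, Operational applications of the diamond norm and related measures in quantifying the non-physicality of quantum maps, *Quantum* 5, 522 (2021).
5. R. Takagi, S. Endo, S. Minagawa and M. Gu, Fundamental limits of quantum error mitigation, *npj Quantum Inf.* 8, 114 (2022).
6. K. Tsubouchi, T. Sagawa and N. Yoshioka, Universal cost bound of quantum error mitigation based on quantum estimation theory, *Phys. Rev. Lett.* 131, 210601 (2023).
7. Y. Quek, D. Stilck França, S. Khatri, J. J. Meyer and J. Eisert, Exponentially tighter bounds on limitations of quantum error mitigation, *Nat. Phys.* 20, 1648 (2024).
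8. R. Blume-Kohout, H. K. Ng, D. Poulin and L. Viola, Information-preserving structures: A general framework for quantum zero-error information, *Phys. Rev. A* 82, 062306 (2010).
9. F. Ticozzi and L. Viola, Quantum information encoding, protection, and correction from trace-norm isometries, arXiv:0912.0963.
10. D. Kretschmann, D. Schlingemann and R. F. Werner, The information-disturbance tradeoff and the continuity of Stinespring's representation, *IEEE Trans. Inf. Theory* 54, 1708 (2008).
11. P. Hayden and A. Winter, Weak decoupling duality and quantum identification, *IEEE Trans. Inf. Theory* 58, 4914 (2012).
12. P. Hayden and G. Penington, Approximate quantum error correction revisited: Introducing the alpha-bit, arXiv:1706.09434.
13. L. E. Dor, On projections in $L_1$, *Ann. of Math.* 102, 463 (1975).
14. J. Bourgain, A counterexample to a complementation problem, *Compositio Math.* 43, 133 (1981).
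15. C. Hirche, I. George, T. Nuradha and M. M. Wilde, Conditional contraction coefficients and their applications to quantum networks, arXiv:2608.27171.
16. M. McKague, T. H. Yang and V. Scarani, Robust self-testing of the singlet, *J. Phys. A* 45, 455304 (2012).
17. W. T. Gowers and O. Hatami, Inverse and stability theorems for approximate representations of finite groups, *Sb. Math.* 208, 1784 (2017).
18. M. Adcock and R. Cleve, A quantum Goldreich–Levin theorem with cryptographic applications, *STACS* (2002).
19. R. Takagi, Optimal resource cost for error mitigation, arXiv:2006.12509.
20. N. Nikolski, In search of the invisible spectrum, *Ann. Inst. Fourier* 49, 1925 (1999).
21. Y. Watanabe, T. Sagawa and M. Ueda, Optimal measurement on noisy quantum systems, *Phys. Rev. Lett.* 104, 020401 (2010).
22. E. J. Candès and Y. Plan, Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements, *IEEE Trans. Inf. Theory* 57, 2342 (2011).

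---

# Supplemental Material

## 1 Operational Meaning of the Sampling Overhead

The following is a worst-case form of the quantum Cramér–Rao bound; see Refs. [6, 21] for its use with noisy states.

**Lemma S1.** *Among finite-outcome measurements on $\mathcal N(\rho)^{\otimes S}$ that estimate $\mathrm{Tr}[\rho O]$ without bias for every $\rho$, the least worst-case variance is $v_O(\mathcal N)/S$.*

**Proof.** Averaging an optimal estimator over the copies attains this value. Conversely, consider an unbiased measurement $\{M_t\}$ with real outcomes $t$ and worst-case variance $u$. Its first-moment operator $T=\sum_ttM_t$ satisfies $T^2\le\sum_tt^2M_t$. Thus $T$ also has variance at most $u$.

Fix $\rho$ and put $\sigma=\mathcal N(\rho)$. Let $T_i$ be the operator on $B$ obtained by averaging $T$ against $\sigma$ on all copies except the $i$th. Differentiate the unbiasedness condition along the segment from $\rho$ to any other state. This shows that $Q=\sum_iT_i+aI$ is an estimator of $O$ for a suitable real $a$.

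In the semi-inner product $\mathrm{Tr}[\sigma^{\otimes S}X^\dagger Y]$, the centered operators $T_i$, each placed on its own copy, are mutually orthogonal projections of the centered operator $T$. The Cauchy–Schwarz and Bessel inequalities give
$$\mathrm{Var}_\sigma(Q)\le S\sum_i\mathrm{Var}_\sigma(T_i)\le S\,\mathrm{Var}_{\sigma^{\otimes S}}(T)\le Su .$$
So each state admits an estimator with variance at most $Su$ at that state. The variance is continuous, convex in the estimator, and concave on the compact set of states. The minimax theorem gives $v_O(\mathcal N)\le Su$. ∎

## 2 A Linear Family of Approximate Isometries

This is the restricted isometry property for rank-one matrices [22], followed by a normalization.

**Lemma S2.** *There is an absolute constant $C_0$ such that, for every $d$ and $0<\epsilon<1$, there are $r\le C_0d/\epsilon^2$ and a linear family of $r\times d$ matrices $L_\xi$, indexed by $|\xi\rangle\in\mathbb C^d$, satisfying Eq. (6).*

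**Proof.** Let $G$ be an $r\times d^2$ matrix with independent centered complex Gaussian entries of variance $1/r$. For fixed unit vectors, consider
$$\Delta(\xi,x,\zeta,y)=\langle\xi,x|(G^\dagger G-I)|\zeta,y\rangle .$$
This is an average of $r$ independent centered variables whose subexponential norms are bounded by an absolute constant. Bernstein's inequality gives
$$\Pr\big[|\Delta|>\epsilon/8\big]\le4e^{-c_0r\epsilon^2}$$
for an absolute $c_0>0$.

The unit sphere of $\mathbb C^d$ has a $1/8$-net with at most $17^{2d}$ points. For a suitable $r=O(d/\epsilon^2)$, a union bound yields a matrix $G$ with $|\Delta|\le\epsilon/8$ on all quadruples from the net. Replacing the four arguments by net points one at a time gives
$$\sup|\Delta|\le\epsilon/8+\tfrac48\sup|\Delta|.$$
Thus $\sup|\Delta|\le\epsilon/4$. The matrices $L'_\xi|x\rangle=G|\xi,x\rangle$ therefore satisfy the inequality in Eq. (6) with $\epsilon/4$ in place of $\epsilon$.

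Define $M$ by $\langle\xi|M|\zeta\rangle=\frac1d\mathrm{Tr}[L'^\dagger_\xi L'_\zeta]$. Then $\|M-I\|\le\epsilon/4$. The family $L_\xi=L'_{M^{-1/2}\xi}$ satisfies the trace identity in Eq. (6) exactly. For unit vectors, $L_\xi^\dagger L_\zeta$ lies within $(\epsilon/4)\|M^{-1}\|\le\epsilon/3$ of a scalar multiple of $I$. It therefore lies within $2\epsilon/3$ of its normalized trace times $I$, which is $\langle\xi|\zeta\rangle I$. ∎
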